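# On the impossibility of interim rationality under stationary beliefs in decision problems with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an investment problem in which the agent learns with a finite state automaton. Basu and Chatterjee showed that, with two memory states, there are priors at which an optimal automaton is not modified multiself consistent under stationary beliefs. We show that this failure is nearly universal. If memory has any value and at least three states are available, then no optimal automaton is consistent. This holds for every prior, every discount factor and every pair of mutually absolutely continuous signal distributions. With two states the same is true outside at most two explicit priors. There is no exceptional prior when the likelihood ratio is atomless, exactly one with binary signals, and two in some problems with three signals. We also show that an automaton of any size that is consistent at all reachable states does no better than one with two states. If the likelihood ratio is atomless, it does no better than ignoring all signals.

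## 1 Introduction

An agent with bounded memory cannot condition on the history of his observations. He knows only his current memory state and must infer from it what he is likely to have seen. Whether he is willing to follow his plan therefore depends on how he makes this inference. Modified multiself consistency, due to Piccione and Rubinstein (1997) [8], asks that no one-time deviation be profitable. Wilson (2014) [10] and Kocer (2010) [5] show that optimal automata have this property when the discount factor is treated as a continuation probability in forming beliefs.

Basu and Chatterjee (2015) [1] argue that if discounting reflects only impatience, beliefs should instead come from the stationary distribution of the automaton. They call the resulting condition ∗-modified multiself consistency. For two memory states, with symmetric binary signals or with continuous signals, they find priors at which an optimal automaton violates it. This leaves open whether the violation is exceptional and whether it disappears with more memory.

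Our main result, Proposition 3, answers both questions. Suppose that memory is valuable, meaning that some available automaton beats the best constant action. Then *every* optimal automaton violates the condition, unless all of the following hold:

- only two memory states are available;
- the likelihood ratio has atoms at both of its extremes;
- the prior is one of two explicit numbers.

Proposition 4 shows that the bound of two priors is attained. Proposition 2 determines the best payoff that consistency permits with any finite amount of memory.

The argument starts from the fact that, under a stationary distribution, the expected continuation value is the same before and after a transition. The agent may always ignore a signal and stay where he is. So if none of his transitions is worse than staying, none can be better either. This leaves room for only two distinct continuation values among the recurrent states. The remaining work is to control the transient states and to decide when the surviving automata are optimal.

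**Related Literature:**

The closest work is [1], whose model and consistency notion we use. Hellman and Cover (1970) [3] solved the undiscounted testing problem with automata that move only on extreme likelihood ratios. Our "switches" are two state automata of their type. Lemmas 1 and 2 adapt the consistency theorem and revelation principle of [10] and [5] (see also [1]). We prove them because our signal space is general. The supplement to [10] shows, under a condition on the signals, that an extra state raises the payoff. Step 1 of Proposition 3 is an argument of that kind. Chatterjee and Hu (2021) [2], Kalai and Solan (2003) [4] and Monte and Said (2014) [6] study optimal automata in other environments.

The stationarity identity behind Lemma 3 is familiar in reinforcement learning (Singh, Jaakkola and Jordan (1994) [9]). In that literature, Nota and Thomas (2020) [7] show by example that combining undiscounted state frequencies with discounted values can lead to the worst policy.

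## 2 Investment Problem

A state of the world $\theta\in\{0,1\}$ is drawn once, with $\Pr(\theta=0)=\pi\in(0,1)$. Payoffs $x_0,x_1,\dots\in X\subseteq\mathbb R$ are then i.i.d. with distribution $F_\theta$. The two distributions have strictly positive densities $f_0,f_1$ with respect to a common measure, and finite means $E_0>0>E_1$. In period $t$ the agent either invests and receives $x_t$, or abstains and receives $0$. He observes $x_t$ in either case. He maximises average discounted payoff with discount factor $\delta\in(0,1)$. Put $r=(1-\delta)/\delta$.

Let $\lambda=f_0/f_1$, with essential infimum $\underline\lambda$ and essential supremum $\bar\lambda$. Then $\int\lambda\,dF_1=1$ and $0\le\underline\lambda<1<\bar\lambda\le\infty$. Write
$$a_\theta=F_\theta(\lambda=\bar\lambda),\qquad b_\theta=F_\theta(\lambda=\underline\lambda).$$
The signals have *extreme atoms* if $a_1>0$ and $b_1>0$. In that case $\underline\lambda>0$, $\bar\lambda<\infty$, $a_0=\bar\lambda a_1$ and $b_0=\underline\lambda b_1$. Finite signal spaces have extreme atoms. Continuous signals with a strictly monotone likelihood ratio do not.

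We represent a probability $\pi'$ of $\theta=0$ by the number
$$z=\frac{\pi'E_0}{(1-\pi')|E_1|},$$
and call $z$ the *belief*. Investing is optimal exactly when $z\ge1$, and a signal $x$ changes $z$ to $z\lambda(x)$. The prior belief is denoted by $\zeta$.

### 2.1 Finite state automaton

An automaton $\tau=\langle M,\sigma,d,g\rangle$ has a finite state set $M$, a measurable transition rule $\sigma:M\times X\to\Delta(M)$, investment probabilities $d_i\in[0,1]$ and an initial distribution $g$. Let $P^\theta_{ij}=\int\sigma(i,x)(j)\,dF_\theta(x)$. The payoff from state $i$ under $\theta$ is $E_\theta v_i^\theta$, where $v^\theta\in[0,1]^M$ solves
$$v^\theta=(1-\delta)d+\delta P^\theta v^\theta. \tag{1}$$
Up to a positive factor that depends only on $z$, the value of state $i$ at belief $z$ is $V_i(z)=zv_i^0-v_i^1$. By (1),
$$V_i(z)=(1-\delta)d_i(z-1)+\delta\int\sum_j\sigma(i,x)(j)\,V_j(z\lambda(x))\,dF_1(x). \tag{2}$$

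Let $W=\max_iV_i$ and $I_i=\{z>0:V_i(z)=W(z)\}$. Each $I_i$ is a possibly empty interval, closed in $(0,\infty)$. Since all slopes lie in $[0,1]$,
$$W(z)\text{ is nondecreasing and }W(z)-z\text{ is nonincreasing.} \tag{3}$$
The ex-ante value is $V(\tau)=\sum_ig_iV_i(\zeta)\le W(\zeta)$.

An automaton is *$m$-optimal* if it maximises $V$ among automata with at most $m$ states. One exists, because the transition rules form a weak-∗ compact set on which $V$ is continuous. As $V$ is separately affine in $d$ and in $g$, these can be taken deterministic. Hence the optimal $m$-state automata of [1] are $m$-optimal.

**Definition**: Memory is *valuable* at size $m$ if an $m$-optimal automaton earns more than $(\zeta-1)^+$, the value of the best constant action.

Memory is valuable whenever $m\ge2$ and
$$\bar\lambda^{-(m-1)}<\zeta<\underline\lambda^{-(m-1)}. \tag{4}$$
To see this when $\zeta\le1$, choose $Y\subseteq X$ with $\zeta F_0(Y)^{m-1}>F_1(Y)^{m-1}$, and invest exactly when the last $m-1$ signals were in $Y$. When $\zeta>1$, choose $Y$ with the reverse inequality and abstain exactly on that event. A counter with $m$ states implements either rule, and gains $\delta^{m-1}|\zeta F_0(Y)^{m-1}-F_1(Y)^{m-1}|$.

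### 2.2 Modified Multiself Consistency

The matrices $P^0$ and $P^1$ have the same zero entries, so reachability and recurrence do not depend on $\theta$. Let $R$ be the set of reachable recurrent states. For $\rho\in(0,1)$ and reachable $i$, define
$$G_\rho^\theta=\sum_{t\ge0}\rho^tg(P^\theta)^t,\qquad z_i^\rho=\zeta\,\frac{G_\rho^0(i)}{G_\rho^1(i)}.$$
The beliefs used by Wilson and Kocer are $\hat z_i=z_i^\delta$.

The limit $\mu^\theta=\lim_{\rho\uparrow1}(1-\rho)G^\theta_\rho$ is the stationary distribution generated from $g$. Its support is $R$. The beliefs also have limits $z_i^*=z_i^1\in(0,\infty)$ as $\rho\uparrow1$. For $i\in R$ the limit is the stationary belief of [1],
$$z_i^*=\zeta\mu_i^0/\mu_i^1.$$
For transient $i$ it is $\zeta G_1^0(i)/G_1^1(i)$, where $G_1^\theta(i)<\infty$ is the expected number of visits.

We call the automaton *consistent at $(i,z)$* if:

- for almost every $x$, $\sigma(i,x)(j)>0$ implies $z\lambda(x)\in I_j$;
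- $d_i=1$ if $z>1$, and $d_i=0$ if $z<1$.

In that case (2) becomes
$$V_i(z)=(1-\delta)(z-1)^++\delta\int W(z\lambda)\,dF_1. \tag{5}$$

**Definition**: An automaton is *∗-modified multiself consistent* (∗-MMC) if it is consistent at $(i,z_i^*)$ for every $i\in R$. For $\rho\in(0,1]$, it is *$\rho$-consistent* if it is consistent at $(i,z_i^\rho)$ for every reachable $i$.

The definition in [1] imposes the conditions at all states and signals. We impose them only almost everywhere and only where stationary beliefs exist, which strengthens the impossibility result. The notion of $1$-consistency extends ∗-MMC to transient states.

**Lemma 1**: *Let $\tau$ be $\rho$-consistent and let $j$ be reachable. Then $z_j^\rho$ lies in the convex hull of $\{\zeta\}\cup I_j$. It lies in $I_j$ if $g_j=0$.*

**Proof**: For $\rho<1$, the identity $G^\theta_\rho=g+\rho G^\theta_\rho P^\theta$ gives
$$z_j^\rho=\frac{g_j\zeta+\rho\sum_iG_\rho^1(i)\int\sigma(i,x)(j)\,z_i^\rho\lambda(x)\,dF_1}{g_j+\rho\sum_iG_\rho^1(i)\int\sigma(i,x)(j)\,dF_1}. \tag{6}$$
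This is an average of $\zeta$ and of posteriors that lie in $I_j$ by consistency. For $\rho=1$ and transient $j$, the same formula holds with the sums taken over the predecessors of $j$, which are transient. For $\rho=1$ and $j\in R$, it holds with $\mu^1$ in place of $G^1_\rho$ and $0$ in place of $g_j$. □

**Lemma 2** (Wilson, Kocer): *An $m$-optimal automaton is $\delta$-consistent. Moreover $\zeta\in I_i$ whenever $g_i>0$, and $\hat z_i\in I_i$ for every reachable $i$.*

**Proof**: Optimality of $g$ gives the claim about $\zeta$. Since $V(\tau)=(1-\delta)\sum_iG_\delta^1(i)d_i(\hat z_i-1)$, optimality of $d$ gives the condition on decisions.

At each reachable $i$, let $\sigma'(i,x)$ select the first state $j$ that maximises $V_j(\hat z_i\lambda(x))$. Elsewhere let $\sigma'=\sigma$. By (1), the derivative of $V$ along $\sigma+\epsilon(\sigma'-\sigma)$ at $\epsilon=0$ is
$$\delta\sum_iG_\delta^1(i)\int\Big[W(\hat z_i\lambda)-\sum_j\sigma(i,x)(j)V_j(\hat z_i\lambda)\Big]dF_1.$$
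This is at most zero and the brackets are nonnegative, so they vanish almost everywhere. The last claim now follows from Lemma 1. □

### 2.3 Two state automaton

Let $M=\{H,L\}$ with $d_H=1$ and $d_L=0$. Write $u_\theta=P^\theta_{LH}$, $e_\theta=P^\theta_{HL}$ and $s_\theta=u_\theta+e_\theta$. Solving (1) gives
$$v_H^\theta=\frac{r+u_\theta}{r+s_\theta},\qquad v_L^\theta=\frac{u_\theta}{r+s_\theta}. \tag{7}$$
Thus $I_L=(0,\kappa]$ and $I_H=[\kappa,\infty)$, where $\kappa=(r+s_0)/(r+s_1)$. Since $(1-\delta)G^\theta_\delta(H)=gv^\theta$, the discounted beliefs at reachable states are
$$\hat z_H=\frac\zeta\kappa\cdot\frac{rg_H+u_0}{rg_H+u_1},\qquad \hat z_L=\frac\zeta\kappa\cdot\frac{rg_L+e_0}{rg_L+e_1}. \tag{8}$$

**Definition**: Suppose there are extreme atoms. The *switch* $S(p,q)$ moves from $L$ to $H$ with probability $p$ when $\lambda=\bar\lambda$, moves from $H$ to $L$ with probability $q$ when $\lambda=\underline\lambda$, and otherwise stays. Thus $u_\theta=pa_\theta$ and $e_\theta=qb_\theta$. It is *balanced* if $p,q>0$ and
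$$\zeta\bar\lambda\underline\lambda=\frac{s_0(r+s_0)}{s_1(r+s_1)}. \tag{9}$$

For $p,q>0$ the stationary beliefs are $z_H^*=\zeta\bar\lambda s_1/s_0$ and $z_L^*=\zeta\underline\lambda s_1/s_0$. So (9) is equivalent to
$$z_H^*\underline\lambda=\kappa=z_L^*\bar\lambda. \tag{10}$$

A balanced switch is $1$-consistent. Indeed, by (10), staying is always optimal, and moving is optimal at the signals on which the switch moves. Also $\kappa$ is an average of $1,\bar\lambda,\underline\lambda$ with positive weights, so $z_L^*<1<z_H^*$.

## 3 Limits to learning under stationary beliefs

No optimality is assumed in this section. We first show that a consistent agent in a recurrent state is willing to ignore every signal.

**Lemma 3**: *Let $\tau$ be ∗-MMC and let $i\in R$. Then*
$$(z_i^*\underline\lambda,\ z_i^*\bar\lambda)\subseteq I_i\qquad\text{and}\qquad W(z_i^*)=V_i(z_i^*)=(z_i^*-1)^+.$$

**Proof**: Using consistency and then stationarity,
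$$\sum_{i\in R}\mu_i^1\int W(z_i^*\lambda)\,dF_1=\zeta\mu^0P^0v^0-\mu^1P^1v^1=\zeta\mu^0v^0-\mu^1v^1=\sum_{i\in R}\mu_i^1\int V_i(z_i^*\lambda)\,dF_1.$$
Since $W\ge V_i$, we get $z_i^*\lambda(x)\in I_i$ for almost every $x$. As $I_i$ is an interval, the inclusion follows, and in particular $z_i^*\in I_i$. Equation (5) now reads $V_i(z_i^*)=(1-\delta)(z_i^*-1)^++\delta V_i(z_i^*)$, which gives the equality. □

**Definition**: A reachable state $i$ is an *investing trap* if $v_i^0=v_i^1=1$, and an *abstaining trap* if $v_i^0=v_i^1=0$.

By (1), the traps of each kind form a set that is never left.

**Proposition 1**: *Let $\tau$ be ∗-MMC with $W(\zeta)>(\zeta-1)^+$. Then one of the following holds.*

*(a) The automaton has traps of both kinds.*

*(b) The signals have extreme atoms, and some balanced switch started at $H$ or at $L$ has value $W(\zeta)$.*

**Proof**: We proceed in three steps.

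**Step 1.** Suppose $i,j\in R$ and $1\le z_i^*\le z_j^*$. We claim that $V_i=V_j$. By Lemma 3, $V_i=W$ near $z_i^*$ and $V_j=W$ near $z_j^*$. This settles the case $z_i^*=z_j^*$. Otherwise, the nonincreasing function $W(z)-(z-1)$ vanishes at both points, and hence between them. Then $V_i$ and $V_j$ both equal $z-1$.

The same argument applied to the nondecreasing function $W$ shows that $V_i=V_j$ when $z_i^*\le z_j^*\le1$.

**Step 2.** Suppose all states of $R$ had the same function $V_i$. Since $R$ is never left, (1) would give $V_i(z)=d_i(z-1)$. The average $\zeta=\sum_{j\in R}\mu_j^1z_j^*$ would lie in the common interval $I_i$. So $W(\zeta)\le(\zeta-1)^+$, contrary to assumption.

By Step 1, $R$ is therefore partitioned into two nonempty sets
$$R_H=\{i\in R:z_i^*>1\},\qquad R_L=\{i\in R:z_i^*<1\},$$
with respective value functions $V_H\ne V_L$. Consistency gives $d_i=1$ on $R_H$ and $d_i=0$ on $R_L$.

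The nonzero affine function $V_H-V_L$ is nonnegative near a point above $1$ and nonpositive near a point of $(0,1)$. So it has positive slope and a positive root $\kappa$. Hence $D_\theta=v_H^\theta-v_L^\theta>0$ for both $\theta$. For $i\in R_H$ and $j\in R_L$, (1) says
$$P^\theta(i,R_L)D_\theta=r(1-v_H^\theta),\qquad P^\theta(j,R_H)D_\theta=rv_L^\theta.$$
Thus $e_\theta=P^\theta(i,R_L)$ and $u_\theta=P^\theta(j,R_H)$ do not depend on $i$ or $j$, and (7) holds. Stationarity gives $\mu^\theta(R_H)e_\theta=\mu^\theta(R_L)u_\theta$. So the four numbers $e_\theta,u_\theta$ are all zero or all positive. If they are zero, (7) gives (a).

**Step 3.** Suppose they are positive, and take $i\in R_H$. Lemma 3 gives $z_i^*\underline\lambda\ge\kappa$, while a move to $R_L$ requires $z_i^*\lambda(x)\le\kappa$. So $z_i^*\underline\lambda=\kappa$, and such moves occur only when $\lambda=\underline\lambda$. It follows that $b_1>0$ and $e_\theta=qb_\theta$ for some $q\in(0,1]$.

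In the same way $z_j^*\bar\lambda=\kappa$ for $j\in R_L$, $a_1>0$, and $u_\theta=pa_\theta$ for some $p\in(0,1]$.

Write $z_H^*$ and $z_L^*$ for the common beliefs on the two sets. Since $\mu^\theta(R_H)=u_\theta/s_\theta$, we have $z_H^*=\zeta\bar\lambda s_1/s_0$. Therefore $S(p,q)$ is balanced, and its value functions are $V_H$ and $V_L$.

By Lemma 3 and (3), $W(z)\le z-1$ for $z\ge z_H^*$ and $W(z)\le0$ for $z\le z_L^*$. Hence $z_L^*<\zeta<z_H^*$. Lemma 3 also gives $W=V_L$ on $[z_L^*,\kappa]$ and $W=V_H$ on $[\kappa,z_H^*]$. This proves (b). □

The next lemma excludes (a) once the transient states are also consistent.

**Lemma 4**: *Let $\tau$ be $\rho$-consistent for some $\rho\in(0,1]$, with $W(\zeta)>(\zeta-1)^+$. If it has an investing trap, then $\underline\lambda>0$ and $\bar\lambda\underline\lambda>1$. If it has an abstaining trap, then $\bar\lambda<\infty$ and $\bar\lambda\underline\lambda<1$. In particular it cannot have both.*

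**Proof**:

**CASE 1**: The set $T$ of investing traps is nonempty. Then $W(z)\ge z-1$ everywhere. For $j\in T$, consistency gives equality at $z_j^\rho\lambda(x)$ for almost every $x$. By (3), the set where equality holds is $[\beta,\infty)$ for some $\beta>\zeta$. Thus $\underline\lambda>0$ and
$$z_j^\rho\ge\beta/\underline\lambda\quad\text{for all }j\in T. \tag{11}$$

We claim that $z_i^\rho<\beta$ for every reachable $i\notin T$. We have $V_i(z)\le z-1$ on $[\beta,\infty)$, and equality at an interior point would put $i$ in $T$. So $I_i\subseteq(0,\beta]$. By Lemma 1, $z_i^\rho\le\beta$, with equality only if $\beta\in I_i$. In that event (5) gives
$$\beta-1=(1-\delta)(\beta-1)^++\delta\int W(\beta\lambda)\,dF_1>\beta-1,$$
because $W(\beta\lambda)\ge\beta\lambda-1$, strictly when $\lambda<1$. This contradiction proves the claim.

Let $N$ be the set of reachable states outside $T$ that move into $T$ with positive probability. These states are transient. Define
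$$h_\theta=g(T)+\rho\sum_{i\in N}G_\rho^\theta(i)P^\theta(i,T)>0.$$
The ratio $\zeta h_0/h_1$ is an average of $\zeta$ and the numbers $z_i^\rho P^0(i,T)/P^1(i,T)$ for $i\in N$. By the claim, it is less than $\beta\bar\lambda$.

Since $T$ is never left, $h_\theta$ also equals $(1-\rho)G_\rho^\theta(T)$ if $\rho<1$, and $\mu^\theta(T)$ if $\rho=1$. So the same ratio is an average of beliefs $z_j^\rho$ with $j\in T$. By (11) it is at least $\beta/\underline\lambda$. Hence $\bar\lambda\underline\lambda>1$.

**CASE 2**: The set $T$ of abstaining traps is nonempty. Now $W\ge0$, and consistency gives $W(z_j^\rho\lambda)=0$ almost everywhere for $j\in T$. So the zero set of $W$ is $(0,\alpha]$ for some $\alpha<\zeta$. Moreover $\bar\lambda<\infty$ and $z_j^\rho\le\alpha/\bar\lambda$ on $T$.

For reachable $i\notin T$ we have $I_i\subseteq[\alpha,\infty)$, so $z_i^\rho\ge\alpha$. Equality would give $\alpha\in I_i$ and, by (5), $0\ge\delta\int W(\alpha\lambda)\,dF_1>0$. Hence $z_i^\rho>\alpha$. The two ways of averaging in Case 1 now give
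$$\alpha\underline\lambda<\zeta h_0/h_1\le\alpha/\bar\lambda.\qquad\square$$

**Proposition 2 (Cost of consistency)**: *Let $\mathcal C$ consist of the automata, of any finite size, that are either $1$-consistent, or ∗-MMC with a single reachable recurrent class. Without extreme atoms,*
$$\sup_{\tau\in\mathcal C}V(\tau)=(\zeta-1)^+.$$
*With extreme atoms, this supremum is the larger of $(\zeta-1)^+$ and the supremum of $V$ over balanced switches. In particular, it never exceeds the optimal two state value.*

**Proof**: The best one state automaton and all balanced switches belong to $\mathcal C$. Conversely, let $\tau\in\mathcal C$ have $V(\tau)>(\zeta-1)^+$. Then Proposition 1 applies. Alternative (a) is impossible under $1$-consistency, by Lemma 4. It is also impossible with a single reachable recurrent class. So (b) holds, and $V(\tau)\le W(\zeta)$ finishes the proof. □

## 4 Optimal automata and interim rationality

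### 4.1 M-state automata

When there are extreme atoms, put $c_\theta=a_\theta+b_\theta$ and define
$$\zeta_1=\frac1{\bar\lambda\underline\lambda},\qquad \zeta_2=\frac1{\bar\lambda\underline\lambda}\cdot\frac{c_0(r+c_0)}{c_1(r+c_1)}.$$
We can now state the main result.

**Proposition 3 (Impossibility)**: *Suppose memory is valuable at size $m$ and some $m$-optimal automaton is ∗-modified multiself consistent. Then $m=2$, the signals have extreme atoms, and $\zeta\in\{\zeta_1,\zeta_2\}$.*

**Proof**: Let $\tau$ be such an automaton. Then $m\ge2$ and $W(\zeta)\ge V(\tau)>(\zeta-1)^+$. By Lemma 2, and Lemma 4 with $\rho=\delta$, it does not have traps of both kinds. By Proposition 1, there are extreme atoms and a balanced switch $S=S(p,q)$, started at $H$ or $L$, with $V(S)\ge V(\tau)$. So $S$ is $m$-optimal. From here on, all values and beliefs refer to $S$.

**Step 1.** Suppose $m\ge3$. Add to $S$ an unreachable state $J$ that invests and then moves to $H$ after every signal. The enlarged automaton is still $m$-optimal, and
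$$V_J(z)=(1-\delta)(z-1)+\delta V_H(z).$$
By Lemma 3, $V_H(z_H^*)=z_H^*-1$, and by (7) the slope of $V_H$ is less than $1$. So $V_J(z)>V_H(z)$ for $z>z_H^*$. The switch stays at $H$ when $\lambda=\bar\lambda$. Lemma 2 and (10) therefore give
$$\hat z_H\bar\lambda\le z_H^*=\kappa/\underline\lambda.$$

Now add instead an unreachable state that abstains and then moves to $L$. Its value is $\delta V_L(z)$. Since $V_L$ has positive slope and vanishes at $z_L^*$, this exceeds $V_L(z)$ for $z<z_L^*$. The switch stays at $L$ when $\lambda=\underline\lambda$, so
$$\hat z_L\underline\lambda\ge z_L^*=\kappa/\bar\lambda.$$

Together these give $\hat z_H\le\hat z_L$. But $u_0>u_1$ and $e_0<e_1$, so (8) gives $\hat z_H>\zeta/\kappa>\hat z_L$. This contradiction shows that $m=2$.

**Step 2.** Define
$$\psi(u,e)=\frac{(r+u)(u+e)}{u(r+u+e)}=1+\frac{re}{u(r+u+e)}.$$
For positive arguments, $\psi$ is strictly decreasing in $u$ and strictly increasing in $e$.

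- **CASE 1**: $S$ starts at $H$. By (8),
$$\frac{\hat z_H}{z_H^*}=\frac{\psi(u_0,e_0)}{\psi(u_1,e_1)}<1,\qquad \frac{\hat z_L}{z_L^*}=\frac{s_0(r+s_1)}{s_1(r+s_0)}.$$
So $\hat z_H\underline\lambda<\kappa$, and Lemma 2 forces $q=1$. If $p<1$, the switch both moves and stays at $L$ when $\lambda=\bar\lambda$. Lemma 2 then gives $\hat z_L\bar\lambda=\kappa$. Hence $\hat z_L=z_L^*$, which means $s_0=s_1$.

- **CASE 2**: $S$ starts at $L$. Now
$$\frac{\hat z_L}{z_L^*}=\frac{\psi(e_0,u_0)}{\psi(e_1,u_1)}>1,\qquad \frac{\hat z_H}{z_H^*}=\frac{s_0(r+s_1)}{s_1(r+s_0)}.$$
The same reasoning gives $p=1$, and $s_0=s_1$ if $q<1$.

In both cases $s_0=s_1$ or $p=q=1$. By (9), the first gives $\zeta=\zeta_1$ and the second gives $\zeta=\zeta_2$. □

**Corollary**: *Suppose $m\ge3$, or the signals have no extreme atoms. Then an $m$-optimal ∗-MMC automaton exists if and only if a constant action is $m$-optimal. In every investment problem, none exists for all sufficiently large $m$. If $\underline\lambda=0$ and $\bar\lambda=\infty$, none exists for any $m\ge2$, any prior and any discount factor.*

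**Proof**: The best one state automaton is ∗-MMC. The rest follows from Proposition 3 and (4). □

The last case includes normal signals with a common variance. Note also that the failure cannot be blamed on deviations to unreachable states. Deleting those states leaves an $m$-optimal automaton, to which Proposition 3 applies.

### 4.2 Exceptional priors

Proposition 3 identifies the only two candidates for an exception. We now show that neither can be removed from its statement.

**Proposition 4 (Sharpness)**: *Let $m=2$ and fix any $\delta\in(0,1)$. Call a prior exceptional if memory is valuable and some optimal automaton is ∗-MMC.*

1. *If $\lambda$ takes values only in $\{\underline\lambda,1,\bar\lambda\}$, as it does for binary signals, there is exactly one exceptional prior, namely $\zeta_1=\zeta_2$.*
2. *There is a problem with three signals in which $\zeta_1\ne\zeta_2$ and both are exceptional.*

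**Proof**: Whenever memory is valuable, take an optimal automaton with deterministic $d$ and $g$. Its two states are reachable and take different actions, so it has the form of Section 2.3.

By Lemma 2, $\hat z_L\le\kappa\le\hat z_H$. The automaton thus stays at $H$ when $\lambda>1$. In the average (6) for $\hat z_H$, all terms are at least $\kappa$ and some with positive weight are larger. So $\hat z_H>\kappa$, and likewise $\hat z_L<\kappa$. Hence the automaton moves to $H$ only when $\lambda>1$, and to $L$ only when $\lambda<1$.

For a switch, differentiating (7) gives
$$\frac{\partial V_H(\zeta)}{\partial p}=\frac{qa_1b_1(\zeta\bar\lambda\underline\lambda-\kappa^2)}{(r+s_0)^2},\qquad \frac{\partial V_L(\zeta)}{\partial q}=-\frac{pa_1b_1(\zeta\bar\lambda\underline\lambda-\kappa^2)}{(r+s_0)^2}. \tag{12}$$

**Part 1.** Here $c_0=c_1=c$, so $\zeta_1=\zeta_2$ and $s_0-s_1=(p-q)(a_0-a_1)$. Let $\zeta=\zeta_1$. For $p=q$,
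$$V_H(\zeta)=\zeta-1+b_1\Big(1-\frac1{\bar\lambda}\Big)\frac p{r+pc},\qquad V_L(\zeta)=a_1\Big(\frac1{\underline\lambda}-1\Big)\frac p{r+pc}. \tag{13}$$
For $p>0$ these exceed $\zeta-1$ and $0$ respectively, so memory is valuable. By the observation above, the optimal automaton is a switch.

If it starts at $H$, then $q>0$, and by (12) the unique best $p$ is $p=q$. If it starts at $L$, then $p>0$, and the unique best $q$ is $q=p$. Both expressions in (13) increase strictly in $p$. The optimum is therefore $S(1,1)$, which is balanced and hence ∗-MMC. Proposition 3 excludes all other priors.

**Part 2.** Let $X=\{-1,0,1\}$ and
$$f_0=\big(\tfrac18,\ \tfrac14-\epsilon,\ \tfrac58+\epsilon\big),\qquad f_1=\big(\tfrac12,\ \tfrac14,\ \tfrac14\big).$$
For small $\epsilon>0$ we have $c_0=\frac34+\epsilon>c_1$, so $\zeta_1<\zeta_2$. Both priors tend to $8/5$ as $\epsilon\to0$.

At $\epsilon=0$ and $\zeta=8/5$, Part 1 shows that the only optimum with deterministic $d$ and $g$ is $S(1,1)$. It starts at $H$ because $\zeta>\kappa=1$. By (8), $8/5<\hat z_H<4$, so
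$$\hat z_H\lambda(-1)<\kappa<\hat z_H\lambda(0). \tag{14}$$

These automata form a compact set, and $V$ is jointly continuous in the automaton, $\epsilon$ and $\zeta$. So for small $\epsilon>0$, at either prior, memory remains valuable and the optimum is close to the one at $\epsilon=0$. In particular it starts at $H$ and satisfies (14). By Lemma 2 and the fact that $\lambda(0)<1$, it is a switch $S(p,1)$.

Along these switches $\kappa=\kappa(p)$ is strictly increasing, because $\kappa<\bar\lambda$.

- At $\zeta_1$, (12) shows that the optimum has $\kappa=1$, which occurs at $p=3/(3+8\epsilon)$.
- At $\zeta_2$, we have $\zeta_2\bar\lambda\underline\lambda=(c_0/c_1)\kappa(1)>\kappa(1)^2$, so the optimum has $p=1$.

Each of these switches satisfies (9) at its prior, and so is ∗-MMC. □

## 5 Appendix

### 5.1 Many hypotheses and actions

Let $\theta$ be drawn once from a finite set $\Theta$ with a full support prior $(\pi_\theta)$. Let $A$ be a finite action set with utility $U(a,\theta)$. Signals are i.i.d. given $\theta$, with positive densities $f_\theta$ with respect to a measure $\varphi$. An automaton now has mixed actions $d_i\in\Delta(A)$, and its continuation payoffs solve
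$$w_i^\theta=(1-\delta)U(d_i,\theta)+\delta\sum_jP^\theta_{ij}w_j^\theta.$$
Define $R$ and $\mu^\theta$ as before. The transition condition of ∗-MMC says that, for $i\in R$ and almost every $x$, $\sigma(i,x)$ is supported on states $j$ that maximise
$$\Phi_i(x,j)=\sum_\theta\pi_\theta\mu_i^\theta f_\theta(x)w_j^\theta.$$

**Definition**: Signals are *regular* if $\sum_\theta y_\theta f_\theta\ne0$ almost everywhere for every nonzero $y\in\mathbb R^\Theta$.

Linearly independent real analytic densities on an interval are regular. Normal densities with distinct means are an example.

**Proposition 5**: *Suppose signals are regular. Then a ∗-MMC automaton of any size with a single reachable recurrent class earns at most $\max_a\sum_\theta\pi_\theta U(a,\theta)$.*

**Proof**: By stationarity,
$$\sum_{i\in R}\int\Big[\sum_j\sigma(i,x)(j)\Phi_i(x,j)-\Phi_i(x,i)\Big]d\varphi=\sum_\theta\pi_\theta\big(\mu^\theta P^\theta-\mu^\theta\big)w^\theta=0.$$
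Each bracket is nonnegative almost everywhere. So $i$ maximises $\Phi_i(x,\cdot)$ for almost every $x$.

If $i\in R$ moves to $j$ with positive probability, then $\Phi_i(x,j)=\Phi_i(x,i)$ on a set of positive measure. Regularity gives $w_j^\theta=w_i^\theta$ for all $\theta$. So $w_i^\theta$ has a common value $\bar w^\theta$ on $R$, and the value equation gives $\bar w^\theta=U(d_i,\theta)$ for each $i\in R$.

For any state $k$, integrate $\Phi_i(x,k)\le\Phi_i(x,i)$ over $x$ and sum over $i\in R$. This yields
$$\sum_\theta\pi_\theta w_k^\theta\le\sum_\theta\pi_\theta\bar w^\theta\le\max_a\sum_\theta\pi_\theta U(a,\theta).$$
Averaging over the initial state $k$ completes the proof. □
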